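\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Oldest-Useful Dissemination in a Complete Homogeneous Network:\\
the Stability Region up to a Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Packets arrive at the $N$ nodes of a complete network as Poisson flows of rates $\lambda_u$, and each packet must reach every node. Each link, at the epochs of a unit-rate Poisson process, forwards the oldest packet that its sender has and its receiver lacks. This is the \emph{Oldest-Useful} discipline. Gopalan and Stolyar proved that it is stable when all $\lambda_u<1$. We show that the bound $1$ can be replaced by $(1-\varepsilon)N/\log N$, provided that the total arrival rate is at most $\kappa N$ for a small constant $\kappa=\kappa(\varepsilon)>0$. The network is unstable once one rate reaches $N/\log N$ or the total rate reaches $N$. The stability region is therefore determined up to a universal constant factor.

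We also give an explicit sufficient condition, in terms of harmonic means, which contains that of Gopalan and Stolyar. It is necessary as well for a single source, for three nodes, and for rates within a factor of two of each other. Up to its boundary, it describes exactly the rates that are stable for all link capacities greater than or equal to one. It follows that speeding up some links can reduce the throughput by a factor of order $\log N$.
\end{abstract}

\section{Introduction}

In a blockchain or a peer-to-peer streaming system, data created at one node has to be copied to all the others over links of limited capacity. We study the model of this process considered by Gopalan and Stolyar \cite{GS}. Node $u$ creates packets at rate $\lambda_u$. A link can carry one packet at each of its communication epochs, and a packet is \emph{useful} on the link if the sender has it and the receiver does not. The \emph{Oldest-Useful} (OU) discipline sends the oldest such packet. All arrival and communication processes are independent Poisson processes, and stability means positive recurrence.

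The main result of \cite{GS} concerns the \emph{complete homogeneous} network, where every ordered pair of the $N$ nodes is joined by a link of capacity $1$. It states that OU is stable if all $\lambda_u<1$. For equal rates this is the best possible condition. For unequal rates it leaves a wide gap. With $k$ equal sources, for example, it guarantees a total rate of $k$, whereas the network itself can carry any total rate below $N-1$.

We close this gap up to a constant factor. Let $\Lambda$ be the total arrival rate and $\lmax$ the largest one. We prove that stability under OU is governed by
\begin{equation}\label{eq-load}
\max\Big\{\frac{\Lambda}{N},\ \frac{\lmax\log N}{N}\Big\}.
\end{equation}
The network is unstable if this quantity is at least $1$, and stable if it is below a universal positive constant. In particular, $k$ equal sources have a total throughput of order $N\min\{1,k/\log N\}$. The two terms in \eqref{eq-load} have different origins. The first reflects the capacity of the links. The second appears because a packet needs time about $(\log N)/N$ to reach a sizeable part of the network, and packets with the same source go through this phase one after another. The main work is to show that packets with different sources go through it in parallel.

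This parallelism depends on the capacities being equal. If the sources are joined by very fast links, they act as a single source. It is remarked in \cite{GS} that the condition $\lmax<1$ stays sufficient when the capacities are only assumed to be at least $1$. We find the optimal condition in that generality too, up to its boundary.

\subsection{Related Work}

The closest work is \cite{GS}. Besides the theorem above (Theorem 4.2 there), it shows by a three-node example that OU need not have the maximum stability region, and that OU does have it in unique-path networks. It also extends to several sources the theorem of Massouli\'e and Twigg \cite{MT} that sending a uniformly random useful packet is maximally stable. Earlier, Gopalan, Sankararaman, Walid and Vishwanath \cite{GSWV} bounded the throughput of OU on general graphs in terms of conductance. For the complete homogeneous network their lower bound is a total rate of order $N/\log N$.

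Delivering packets in order is known to be costly in other models. Sinha, Paschos, Li and Modiano \cite{SPLM} show that in-order broadcast from one source attains capacity on acyclic graphs, but may fail to do so on graphs with cycles. Parvez et al.\ \cite{PWMC} analyze the slowness of in-order piece selection in BitTorrent-like systems. A logarithmic loss for certain single-source gossip protocols appears in Sanghavi, Hajek and Massouli\'e \cite{SHM}.

Section~\ref{sec-explicit} uses fluid limits, with the arrival time of the oldest packet as the Lyapunov function. This approach is taken from \cite{GS} and goes back to \cite{S03}. The auxiliary particle system in that section has rank-dependent jump rates, as in \cite{GMP,S22}. The fact that faster service can destroy stability, and the idea of studying the parameters that stay stable under all speed-ups, are familiar from multiclass networks \cite{DHV}.

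\subsection{Contributions of This Paper}

\begin{enumerate}
\item The complete homogeneous network is stable if $\lmax\le(1-\varepsilon)N/\log N$ and $\Lambda\le\kappa(\varepsilon)N$ (Theorem~\ref{thm-main}). This is our main result. It gives the stability region up to a universal factor, and an asymptotically exact threshold when $\Lambda=o(N)$. The constant $\kappa(\varepsilon)$ that we obtain is very small.
\item A complete network with capacities at least $1$ is stable if, for each $k<N$, the total rate of any $k$ nodes is less than the harmonic mean of $k,k+1,\dots,N-1$ (Theorem~\ref{thm-harm}). This contains the theorem of \cite{GS}. If one of these inequalities is strictly reversed, some choice of capacities at least $1$ is unstable.
\item We find the exact stability condition of the complete homogeneous network for one source, for $N=3$, and for rates within a factor of two of each other (Corollary~\ref{cor-exact}). In the last case OU is maximally stable.
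\item Increasing some capacities of a complete homogeneous network can reduce its throughput by a factor of order $\log N$ (Corollary~\ref{cor-faster}).
\end{enumerate}

\subsection{Outline of the Rest of the Paper}

Section~\ref{sec-model} defines the model and records two basic properties of OU. Section~\ref{sec-explicit} proves the necessary conditions and the harmonic mean condition. Section~\ref{sec-main} proves the main theorem. Section~\ref{sec-concl} states what remains open.

\section{Model}\label{sec-model}

\subsection{Model Definition}

The set of nodes is $V$, with $|V|=N\ge2$. Packets arrive at node $u$, their \emph{source}, as a Poisson process of rate $\lambda_u\ge0$. Each ordered pair $(w,v)$ of distinct nodes is a link, whose \emph{epochs} form a Poisson process of rate $c_{wv}\ge1$. All these processes are independent. The network is \emph{complete homogeneous} if all $c_{wv}=1$.

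Packets are numbered in order of arrival. Let $V_x(t)$ be the set of nodes holding packet $x$ at time $t$. It is empty before $x$ arrives. The packet departs when $V_x(t)=V$, and from then on we regard it as held by all nodes. Put $K_v(t)=\{x:v\in V_x(t)\}$. At an epoch of $(w,v)$, the oldest packet of $K_w\setminus K_v$, if there is one, is added to $K_v$.

The state $X(t)$ lists, oldest first, the source and the set of holders of each packet present in the network. The number of these packets is $\|X(t)\|$. On the states reachable from the empty one, $X$ is an irreducible countable Markov chain with bounded rates, and the sets $\{\|X\|\le M\}$ are finite.

\begin{definition}
The network is \emph{stable} if $X$ is positive recurrent, and \emph{unstable} otherwise.
\end{definition}

\subsection{Two Properties of Oldest-Useful}

The first property is observed in \cite{GS} and follows by induction over transmissions: \emph{each node receives the packets of any one source in order of arrival}.

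The second describes one packet given the older ones. Start from the empty state. Call a link \emph{open for $x$} at time $t$ if no packet older than $x$ is useful on it just before $t$. Packet $x$ is transmitted exactly at the epochs of open links from $V_x$ to its complement. Let $\mathcal H_x$ be the $\sigma$-field generated by all arrival times and sources and by the entire trajectories $V_y(\cdot)$, $y\le x$.

\begin{lemma}\label{lem-open}
Given $\mathcal H_{x-1}$, the times at which each link is open for $x$ are determined, and the epochs at these times form independent Poisson processes of rates $c_{wv}$.
\end{lemma}

\begin{proof}
Give each link two independent Poisson processes of rate $c_{wv}$. Use the second while the link is open for $x$, and the first otherwise. The switching is predictable, so by Watanabe's characterization \cite{Br} the resulting epochs are independent Poisson processes, independent of the arrivals. Packets older than $x$ never move on open links. Their trajectories are thus functions of the arrivals and of the first family of processes, and are independent of the second family.
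\end{proof}

\subsection{Basic Notation}

We write $\lambda(S)=\sum_{u\in S}\lambda_u$ and $\Lambda=\lambda(V)$, and assume $\Lambda>0$. The largest and smallest rates are $\lmax$ and $\lmin$. The symbol $|\cdot|$ denotes cardinality for sets of nodes and Lebesgue measure for sets of times. Logarithms are natural, and $y_+=\max\{y,0\}$.

\section{Explicit Stability and Instability Conditions}\label{sec-explicit}

For $1\le k\le N-1$, let
\[
\gamma_k=\frac{N-k}{\frac1k+\frac1{k+1}+\dots+\frac1{N-1}}
\]
be the harmonic mean of $k,\dots,N-1$. It is increasing in $k$, and $\gamma_k\ge k$, $\gamma_{N-1}=N-1$, $\gamma_1<N/\log N$.

These numbers come from the following identity. Let $B\subset V$ have $N-k$ elements. For $z\in\mathbb Z^B$, with ordered coordinates $z_{(1)}\ge z_{(2)}\ge\cdots$, put
\[
\Phi_B(z)=\sum_{i=1}^{N-k}\frac{z_{(i)}}{k+i-1},\qquad
\rho_v(z)=k+|\{w\in B:z_w>z_v\}|.
\]
The weights in $\Phi_B$ add up to $(N-k)/\gamma_k$. If we list $v$ first among the coordinates equal to $z_v$, then adding $1$ to $z_v$ keeps the list ordered. Hence, with $\mathbf e_v$ the unit vector,
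\begin{equation}\label{eq-phi}
\Phi_B(z+\mathbf e_v)-\Phi_B(z)=1/\rho_v(z).
\end{equation}

\subsection{Necessary Conditions}

\begin{proposition}\label{prop-nec}
If the complete homogeneous network is stable, then $\lambda_u<\gamma_1$ and $\Lambda-\lambda_u<N-1$ for all $u$. In particular, $\lmax<N/\log N$ and $\Lambda<N$.
\end{proposition}

\begin{proof}
Start from the empty state, and let $\pi_0>0$ be its stationary probability. Fix $u$, put $B=V\setminus\{u\}$, and let $z_v(t)$ be the number of packets with source $u$ held by $v\in B$. The last visit to the empty state before $t$ takes place at time $t-o(t)$, so $z_v(t)/t\to\lambda_u$ a.s.

Packets of $u$ are received in order. So $z_v$ can increase only through a link from $u$ or from a node $w\in B$ with $z_w>z_v$, that is, at rate at most $\rho_v(z)$. By \eqref{eq-phi}, the drift of $\Phi_B(z)$ is at most $N-1$. It is zero in the empty state. Fatou's lemma gives $\lambda_u(N-1)/\gamma_1\le(1-\pi_0)(N-1)$.

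Similarly, $u$ receives packets of other sources at rate at most $N-1$, and at rate zero in the empty state. Hence $\Lambda-\lambda_u\le(1-\pi_0)(N-1)$. Summing over $u$ gives $\Lambda<N$.
\end{proof}

\subsection{The Harmonic Mean Condition}

\begin{theorem}\label{thm-harm}
Consider a complete network under the Oldest-Useful discipline.\\
(i) The network is stable for all capacities $c_{wv}\ge1$ if
\begin{equation}\label{eq-harm}
\lambda(S)<\gamma_{|S|}\quad\text{for all nonempty } S\subsetneq V.
\end{equation}
(ii) If $\lambda(S)>\gamma_{|S|}$ for some nonempty $S\subsetneq V$, then $X$ is transient for some capacities $c_{wv}\ge1$.
\end{theorem}

Since $\gamma_k\ge k$, condition \eqref{eq-harm} holds when $\lmax<1$. By Proposition~\ref{prop-nec}, its inequalities for $|S|=1$ and $|S|=N-1$ are necessary in the homogeneous network. The condition is therefore exact there whenever these imply the others.

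\begin{corollary}\label{cor-exact}
Consider the complete homogeneous network.\\
(i) With a single source, it is stable iff $\Lambda<(N-1)/(1+\frac12+\dots+\frac1{N-1})$.\\
(ii) For $N=3$, it is stable iff $\lmax<4/3$ and $\Lambda-\lmin<2$.\\
(iii) If $\lmax\le2\lmin$, it is stable iff $\Lambda-\lmin<N-1$.
\end{corollary}

\begin{proof}
Parts (i) and (ii), and necessity in (iii), are immediate. For sufficiency in (iii), put $n=N-1$. The $k$ largest rates add up to at most $2k\lmin$, and the next $n-k$ to at least $(n-k)\lmin$. So for $|S|=k$,
\[
\lambda(S)\le\frac{2k}{n+k}(\Lambda-\lmin)<\frac{2kn}{n+k}\le\gamma_k,
\]
where the last step uses the convexity of $j\mapsto1/j$.
\end{proof}

The condition in (iii) is a cut condition, necessary under any discipline. Part (i) shows that the threshold in the three-node example of \cite{GS} is exactly $4/3$.

\subsubsection{Proof Highlights}

As in \cite{GS}, we show that in a fluid limit the arrival time of the oldest packet advances at a speed greater than $1$. The proof there counts only the direct links from the sources of the oldest fluid. We instead select a set $B$ of nodes that lag on the same maximal set of sources. Every link into $B$ is then busy with old packets. A link inside $B$ is busy with them whenever its sender has more old packets than its receiver. Identity \eqref{eq-phi} converts this into a bound on the speed.

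\subsubsection{Fluid Limits}

We use the following standard criterion \cite{RS,Dai,Bram}. The chain is positive recurrent if there is $T>0$ such that $\E\|X^n(nT)\|/n\to0$ for every sequence of processes with $\|X^n(0)\|=n\to\infty$. The norm is at most $n$ plus the number of new arrivals, which gives uniform integrability. So it suffices to find, inside every subsequence, a further one along which $\|X^n(nT)\|/n\to0$ a.s.

Construct all $X^n$ from the same driving processes. Let $F^n_{uv}(t)$ be the number of packets that arrive at $u$ in $(0,t]$ and are held by $v$ at time $t$; we allow $v=u$. For rational $q>0$, call a packet \emph{$q$-old} if it arrives in $(0,nq]$, and let $z^{n,q}_v(t)$ be the number of $q$-old packets held by $v$.

While an initial packet remains, the oldest one is transmitted at rate at least $N-1$. At most $n(N-1)$ transmissions are needed to remove all initial packets. With probability tending to one, they are therefore gone by time $2n$. Next, for nonempty $B\subsetneq V$, let $M^n_{q,B}$ be the process $\Phi_B(z^{n,q})$ minus its compensator. Its jumps and jump rates are bounded. By Doob's inequality, $M^n_{q,B}(nt)/n\to0$ in probability, uniformly on compact sets.

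Pass to a subsequence along which, almost surely, the initial packets are gone by time $2n$ for all large $n$, and all these countably many martingale limits hold. Fix such an outcome, on which the driving processes also obey the functional law of large numbers. Every further subsequence contains one along which $F^n_{uv}(nt)/n$ converges, uniformly on compact sets, to a Lipschitz function $f_{uv}(t)$ for all $u,v$. We call $(f_{uv})$ a \emph{fluid limit}. For sources with $\lambda_u>0$, put
\[
\tau_{uv}(t)=f_{uv}(t)/\lambda_u,\qquad \tau(t)=\min_{u,v}\tau_{uv}(t).
\]
Then $\tau_{uv}(t)\le\tau_{uu}(t)=t$. A time is \emph{regular} if all these functions are differentiable there. Almost all times are regular.

\subsubsection{Stability of Fluid Limits}

Assume \eqref{eq-harm}, and let $\beta=\min\gamma_{|S|}/\lambda(S)>1$, the minimum being over $S\subsetneq V$ with $\lambda(S)>0$.

\begin{lemma}\label{lem-speed}
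If $t>2$ is regular and $\tau(t)<t$, then $\tau'(t)\ge\beta$.
\end{lemma}

\begin{proof}
Let $L_v=\{u:\lambda_u>0,\ \tau_{uv}(t)=\tau(t)\}$. Let $A$ be maximal under inclusion among the sets $L_v$; it is nonempty. Put $B=\{v:L_v=A\}$, $S=V\setminus B$ and $k=|S|$. Since $u\notin L_u$, we have $A\subseteq S$, so $1\le k\le N-1$.

Choose a rational $q>\tau(t)$ smaller than all $\tau_{uv}(t)$ with $u\notin L_v$; in particular $q<t$. Take $h>0$ so small that $\tau_{uv}(t+h)<q$ whenever $u\in L_v$. Packets of one source are received in order. Hence, for large $n$ and throughout $[nt,n(t+h)]$, each node $v$ holds all $q$-old packets of the sources outside $L_v$, and lacks a $q$-old packet of each source in $L_v$.

Write $z=z^{n,q}$ and let $v\in B$. If $w\in S$, then $A\setminus L_w\ne\emptyset$ by maximality, so a $q$-old packet is useful on $(w,v)$. The same is true if $w\in B$ and $z_w>z_v$. In both cases an epoch of $(w,v)$ transmits a $q$-old packet. Thus $z_v$ increases at rate at least $\rho_v(z)$. By \eqref{eq-phi}, the drift of $\Phi_B(z)$ on this time interval is at least $N-k$.

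The increment of $\Phi_B(z)$ is at most $(N-k)/\gamma_k$ times the largest increment of a coordinate. Dividing by $n$ and passing to the limit, we get
\[
\gamma_k h\le\max_{v\in B}\sum_{u\in A}\lambda_u\big(\tau_{uv}(t+h)-\tau_{uv}(t)\big).
\]
By regularity, $\tau'_{uv}(t)=\tau'(t)$ for $u\in L_v$. Letting $h\downarrow0$ gives $\gamma_k\le\lambda(A)\tau'(t)\le\lambda(S)\tau'(t)$.
\end{proof}

The function $t-\tau(t)$ is nonnegative, Lipschitz, and at most $2$ at $t=2$. By Lemma~\ref{lem-speed}, it vanishes at $T=2+2/(\beta-1)$ in every fluid limit. For large $n$ we have $\|X^n(nT)\|\le\sum_{u,v}(F^n_{uu}(nT)-F^n_{uv}(nT))$, and the right-hand side is $o(n)$. This proves Theorem~\ref{thm-harm}(i).

\subsection{Instability with Faster Links}

We now prove Theorem~\ref{thm-harm}(ii). Put $k=|S|$ and $B=V\setminus S$. Give capacity $\Lambda+1$ to the links ending in $S$, and capacity $1$ to those ending in $B$. Start with $n$ packets of one source in $S$ with positive rate, each held by exactly the nodes of $S$. This state is reachable from the empty one. We show that for large $n$ the network never empties with positive probability.

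Define $y(t)\in\mathbb Z^B$, with $y(0)=0$, as follows. The coordinate $y_v$ increases by $1$ at each epoch of a link $(w,v)$ such that $w\in S$, or $w\in B$ and $y_w>y_v$. It thus jumps at rate $\rho_v(y)$. By \eqref{eq-phi}, $\Phi_B(y(t))-(N-k)t$ is a martingale with variance $O(t)$. Since $(y_v-y_w)(\rho_v(y)-\rho_w(y))\le0$, the drift of $(y_v-y_w)^2$ is bounded above. Together these facts give $\E(y_v(t)-\gamma_kt)^2=O(t)$. By the Borel--Cantelli lemma along $t=j^2$ and monotonicity, $y_v(t)/t\to\gamma_k$ a.s.

The number of packets missing at $v\in S$ is dominated by an initially empty M/M/1 queue with arrival rate $\Lambda$ and service rate $\Lambda+1$. For its service epochs, use the link to $v$ from the source of the oldest missing packet, or a fixed link to $v$ if none is missing. The joint law of these queues, the arrivals and $y$ does not depend on $n$. Let $s(t)$ be the minimum over $v\in S$ of the last time up to $t$ at which the queue of $v$ was empty. Then $s(t)/t\to1$ a.s.

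Order the packets with sources in $S$ by age. At time $t$, all nodes of $S$ hold the first $n+F(t)$ of them, where $F(t)$ counts the arrivals to $S$ in $(0,s(t))$. Since $F(t)/t\to\lambda(S)>\gamma_k$, for large $n$ the event
\[
\max_{v\in B}y_v(t)<n+F(t)\quad\text{for all }t\ge0
\]
has positive probability.

On this event, we claim that each $v\in B$ always holds exactly the first $z_v$ of these packets, for some $z_v\le y_v$. Suppose this is true before an epoch of $(w,v)$ at which $v$ receives one of them. Then $w$ holds number $z_v+1$, so that is the one sent. Moreover, if $z_v=y_v$, then either $w\in S$ or $y_w\ge z_w>y_v$, so $y_v$ increases too. The claim follows by induction. As $z_v<n+F(t)$ at all times, the network never empties. \qed

\section{Stability of a Complete Homogeneous System at Large Arrival Rates}\label{sec-main}

Condition \eqref{eq-harm} is restrictive when the sources are numerous but form a small fraction of the nodes. For instance, $\gamma_k\sim2N/\log N$ for $k=\lfloor\sqrt N\rfloor$. Our main result shows that this logarithmic loss does not occur when the capacities are equal.

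\begin{theorem}\label{thm-main}
For every $\varepsilon\in(0,1)$ there is $\kappa(\varepsilon)>0$ such that, for all $N\ge2$, the complete homogeneous network under the Oldest-Useful discipline is stable if
\[
\lmax\le(1-\varepsilon)\frac{N}{\log N}\qquad\text{and}\qquad\Lambda\le\kappa(\varepsilon)N.
\]
\end{theorem}

Combining it with Proposition~\ref{prop-nec} and with Theorem~\ref{thm-harm}(ii), respectively, gives two corollaries.

\begin{corollary}
There is a universal $\kappa_0>0$ such that the complete homogeneous network is stable if the quantity \eqref{eq-load} is at most $\kappa_0$. It is unstable if that quantity is at least $1$. For a sequence of such networks with $\Lambda=o(N)$, all large ones are stable if $\limsup\lmax\log N/N<1$, and unstable if $\liminf\lmax\log N/N>1$.
\end{corollary}

\begin{corollary}\label{cor-faster}
Let $N$ be large, and let the total rate $\Lambda$ be shared equally by $\lfloor\sqrt N\rfloor$ sources. If $3N/\log N\le\Lambda\le\kappa_0N$, then the network is stable with unit capacities, but becomes unstable when suitable capacities are increased.
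\end{corollary}

The remainder of this section proves Theorem~\ref{thm-main}.

\subsection{Proof Highlights}

When $\Lambda/N$ is small, most of the time nearly all nodes hold the same packets. The other packets are rare, and we view the rare packets held by a node as a queue. Measure time in units of $1/N$. The oldest packet in the queue spreads exponentially, so it leaves the queue within about $\log N$ units. This is fast enough to clear the node's own arrivals.

The difficulty is that rare packets of other sources also join the queue, and each may block it for time $\log N$. They arrive no faster than the fraction of nodes holding them. So we must show that few nodes hold packets that stay rare for long. We do this by induction on the time scale. A bound for packets that stay rare for time $r$ limits the input to every queue. This makes busy periods of length $r^4$ unlikely, which is the required bound at scale $r^4$.

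Whether a packet stays rare depends on the future, and so on who receives it. Two lemmas deal with this dependence. Lemma~\ref{lem-inflow} reveals the process packet by packet rather than in time. Lemma~\ref{lem-free} uses the fact that one node influences few others in a short time.

\subsection{Rare Packets and Calm Times}

Rescale time so that each link has rate $1/N$. The total arrival rate is then $\varrho=\Lambda/N$, which we may assume to be at most $1$, and the rate at each node is at most $(1-\varepsilon)/\log N$. The network starts empty, and by convention it is empty at negative times. Let $(\mathcal F_t)$ be the natural filtration.

Put $\delta=\varepsilon/100$. Let $r_*$ be a sufficiently large constant depending only on $\varepsilon$. A \emph{scale} is a real number $r$ with
\[
r_*\le r\le\tfrac18\log N,
\]
and we write $g(r)=\exp(-r^{1/4})$.

\begin{definition}
Packet $x$ is \emph{common} at time $t$ if $|V_x(t)|>N/2$, and \emph{rare} otherwise. The \emph{head} of a node is the oldest rare packet it holds, if any. Let $C(t)$ be the set of nodes that hold exactly the common packets, and let $d(t)=1-|C(t)|/N$. Time $t$ is \emph{calm} if $d(t)\le2\delta$. For $s\le t$, let $R(s,t)$ be the set of nodes that hold at time $s$ a packet which is still rare at time $t$, and let $\sigma(s,t)=|R(s,t)|/N$.
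\end{definition}

The function $\sigma(s,t)$ is nondecreasing in $s$ and nonincreasing in $t$, and $\sigma(t,t)\le d(t)$. If more than half of the nodes hold the same set of packets, that set is the set of common packets.

\begin{lemma}\label{lem-d}
$\E\int_0^Td(t)\,dt\le4\varrho T$ for all $T>0$.
\end{lemma}

\begin{proof}
Let $\phi$ be the largest fraction of nodes having identical sets $K_v(t)$. At least $(1-\phi)N^2$ ordered pairs of nodes have different sets, so at least $(1-\phi)N^2/2$ links have a useful packet. If $\phi>1/2$, then $d(t)=1-\phi$. Thus $1-\phi\ge d(t)/2$ in all cases, and transmissions occur at rate at least $Nd(t)/4$. Each packet is transmitted fewer than $N$ times, so the expected number of transmissions by time $T$ is at most $N\varrho T$.
\end{proof}

The \emph{density} of a random set of times $\mathcal A$ will mean $\limsup_{T\to\infty}\E|\mathcal A\cap[0,T]|/T$. It is subadditive. We will also use the following form of F.~Riesz's rising sun lemma. Let $\mu,\nu$ be finite measures on $(0,T]$, with $\nu$ non-atomic. Then
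\begin{equation}\label{eq-sun}
\nu\big\{t\le T:\ \mu(a,t]>\nu(a,t]\text{ for some }0\le a<t\big\}\le\mu(0,T].
\end{equation}
Indeed, this is the set of times at which a fluid queue with input $\mu$ and service capacity $\nu$ is nonempty, and the work done cannot exceed the input.

\subsection{The Time a Packet Spends as a Head}

Let $T_{wx}$ be the measure of the calm times at which $x$ is the head of $w$.

\begin{lemma}\label{lem-head}
For every scale $r$ and packet $x$,
\[
\E\Big[\sum_w\big(T_{wx}-8(1+10\delta)r\big)_+\ \Big|\ \mathcal H_{x-1}\Big]\le2\delta^{-2}Ne^{-(8+\delta^3)r}.
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal H_{x-1}$. Let $U(t)$ be the set of nodes holding no rare packet older than $x$. Let $U_0(t)$ consist of the nodes of $U(t)$ that hold all common packets older than $x$. Both sets are now deterministic, $C(t)\subseteq U_0(t)$, and all links from $U$ to $U_0$ are open for $x$.

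Let $\chi(t)=\ind\{|U_0(t)|\ge(1-2\delta)N\}$ and $\psi(t)=\int_0^t\chi$. Then $\chi=1$ at calm times. Also $\psi(\infty)=\infty$, because the older packets eventually depart. With $\alpha=1-8\delta$, give node $v$ the weight
\[
\omega_v(t)=\int_t^\infty\alpha e^{-\alpha(\psi(s)-\psi(t))}\ind\{v\in U(s)\}\chi(s)\,ds\in[0,1].
\]
We have $\sum_v(1-\omega_v)\le2\delta N$ and $\dot\omega_v=\alpha\chi\,(\omega_v-\ind\{v\in U\})$. Put
\[
\Omega(t)=\sum_{v\in V_x(t)}\omega_v(t),\qquad f(t)=|V_x(t)\cap U(t)|,\qquad\zeta=\inf\{t:|V_x(t)|>2\delta N\}.
\]
Between jumps, $\dot\Omega=\alpha\chi(\Omega-f)$. By Lemma~\ref{lem-open}, each node of $U_0\setminus V_x$ receives $x$ at rate at least $f/N$. If $t<\zeta$ and $\chi(t)=1$, these nodes have total weight at least $(1-6\delta)N$.

Fix $j>0$, and let $t_1\le\infty$ be the first time at which $\int_0^t\chi f=j$. Set $b(t)=\delta$ for $t\le t_1$, and $b(t)=\delta e^{-\alpha(\psi(t)-\psi(t_1))}$ afterwards. Consider
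\[
Z(t)=\exp\Big(-b(t)\Omega(t)+\delta\int_0^t\chi fb\Big),\qquad Z(0)=1.
\]
Since $\dot b\ge-\alpha\chi b$, between jumps we have $\dot Z\le(\alpha+\delta)\chi fbZ=(1-7\delta)\chi fbZ$. All jumps of $Z$ are downward. As $1-e^{-b\omega_v}\ge(1-\delta)b\omega_v$, their contribution to the drift before $\zeta$ is at most $-(1-\delta)(1-6\delta)\chi fbZ$. Hence $Z$, stopped at $\zeta$, is a supermartingale.

Let $\ell=8(1+9\delta)r$, and let $t_2$ be the first time at which $\psi=\psi(t_1)+\ell$. On $\{t_2<\zeta\}$ we have $Z(t_2)\ge\exp(\delta^2j-2\delta^2Ne^{-\alpha\ell})$. Define
\[
W=\int_0^\infty\chi(t)f(t)\,\ind\{\psi(t)<\psi(\zeta)-\ell\}\,dt.
\]
If $W>j$, then $t_2<\zeta$. By optional stopping,
\begin{equation}\label{eq-W}
\pr\{W>j\}\le\exp\big(-\delta^2(j-2Ne^{-\alpha\ell})\big),\qquad j>0.
\end{equation}

Suppose $x$ is the head of $w$ at a calm time $t$. Then $w\in V_x(t)\cap U(t)$. Also $t<\zeta$, since no node of $C(t)$ holds $x$. Such times with $\psi(t)\ge\psi(\zeta)-\ell$ have measure at most $\ell$. Therefore $\sum_w(T_{wx}-\ell)_+\le W$, and the sum in the lemma is at most $(W-8\delta r)_+$. By \eqref{eq-W}, the mean of the latter is at most $2Ne^{-\alpha\ell}+\delta^{-2}e^{-8\delta^3r}$. It remains to note that $\alpha\ell\ge(8+2\delta)r$ and $Ne^{-8r}\ge1$.
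\end{proof}

\subsection{The Flow of Rare Packets into a Node}

\begin{lemma}\label{lem-inflow}
Fix a node $w$, a bounded Borel set of times $I$, and a deterministic measurable function $m$ on $I$ with $m(s)\ge s$. Let $Y$ be the number of packets that are transmitted to $w$ at some time $s\in I$ and are still rare at time $m(s)$. Then for every $\theta>0$,
\[
\E\exp\Big(\theta Y-(e^\theta-1)\int_I\sigma(s,m(s))\,ds\Big)\le1.
\]
\end{lemma}

\begin{proof}
Let $Y_x\in\{0,1\}$ be the contribution of packet $x$ to $Y$. Let $h_x(s)$ be $1/N$ times the number of links into $w$ on which $x$ is the oldest useful packet at time $s$. Put
\[
\Gamma_x=\int_Ih_x(s)\,\ind\{x\text{ is rare at }m(s)\}\,ds.
\]
A link has at most one oldest useful packet, so $\sum_x\Gamma_x\le\int_I\sigma(s,m(s))\,ds$. Both $Y_x$ and $\Gamma_x$ are $\mathcal H_x$-measurable. By successive conditioning and Fatou's lemma, it suffices to prove that
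\begin{equation}\label{eq-one}
\E\big[\exp(\theta Y_x-(e^\theta-1)\Gamma_x)\mid\mathcal H_{x-1}\big]\le1.
\end{equation}

This is trivial if $w$ is the source of $x$. Otherwise, condition also on all epochs at which a link not ending at $w$ is open for $x$. The spread of $x$ is now a function of the time $\xi$ at which $w$ receives it. In particular, $h_x(s)=h(s)\ind\{s<\xi\}$, where the deterministic function $h$ is computed as if $w$ never received $x$. By Lemma~\ref{lem-open}, $\xi$ has hazard rate $h$.

Let $\zeta(s)$ be the time at which $x$ would become common if $w$ received it at time $s$. The usable epochs are fixed, so a later reception can only delay the spread, and $\zeta$ is nondecreasing. Let $A$ be the deterministic set of times $s\in I$, after the arrival of $x$, with $\zeta(s)>m(s)$. Then $Y_x=\ind\{\xi\in A\}$. If $s\in A$ and $s<\xi$, then $\zeta(\xi)\ge\zeta(s)>m(s)$, so $x$ is rare at $m(s)$. The random variable in \eqref{eq-one} is therefore at most
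\[
\exp\Big(\theta\ind\{\xi\in A\}-(e^\theta-1)\int_{A\cap[0,\xi)}h(s)\,ds\Big).
\]
This is the likelihood ratio for multiplying the hazard rate by $e^\theta$ on $A$, and its mean is $1$.
\end{proof}

\begin{definition}
Let $r$ be a scale. Time $t$ is \emph{$r$-good} if
\[
d(t)\le\delta,\qquad\int_{t-2r}^t\sigma(s,t)\,ds\le\delta,\qquad\sigma(t-r,t)\le g(r).
\]
It is \emph{$r$-free for $w$} if it is calm, $\sigma(t-r,t)\le2g(r)$, and no packet transmitted to $w$ during $(t-2r,t]$ is rare at time $t$.
\end{definition}

Both events belong to $\mathcal F_t$. Negative times are good and free.

\begin{lemma}\label{lem-free}
For every scale $r$, node $w$ and time $t$,
\[
\pr\{t\text{ is $r$-free for }w\mid\mathcal F_{t-2r}\}\ge(1-2\delta)\,\pr\{t\text{ is $r$-good}\mid\mathcal F_{t-2r}\}-e^{-2r}.
\]
\end{lemma}

\begin{proof}
Let $D$ consist of $w$ and the nodes reachable from $w$ by a path of epochs at increasing times in $(t-2r,t]$. Its size is dominated by a rate-one Yule process at time $2r$. Hence $\pr\{|D|>\sqrt N\mid\mathcal F_{t-2r}\}\le e^{2r}N^{-1/2}\le e^{-2r}$.

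Condition on all the driving processes up to time $t$, except for the epochs in $(t-2r,t]$ of the links ending at $w$. This determines $D$. It also determines $K_v(s)$ for $v\notin D$ and $s\le t$, since a change at $w$ can propagate only along the paths just described. Suppose that $|D|\le\sqrt N$ and that $t$ is good for at least one configuration of the remaining epochs. It suffices to show that $t$ is then free with conditional probability at least $1-2\delta$.

Fix one such configuration and mark its quantities with a star. Note that $|D|/N\le e^{-4r}\le\min\{g(r),\delta/(2r)\}$. In every configuration, the nodes of $C^*(t)\setminus D$ hold the same packets as in the starred one, and there are at least $(1-2\delta)N$ of them. So in every configuration $t$ is calm, and the packets common at $t$ are the same. Consequently,
\[
R(s,t)\subseteq R^*(s,t)\cup D,\qquad t-2r\le s\le t.
\]
In particular, $\sigma(t-r,t)\le2g(r)$. A packet that is rare at $t$ can be transmitted to $w$ at time $s$ only from the fixed set $R^*(s,t)\cup D$. The expected number of epochs from these sets to $w$ during $(t-2r,t]$ is at most $\delta+2r|D|/N\le2\delta$. If there is none, $t$ is free.
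\end{proof}

\subsection{From One Scale to the Next}

For a scale $r$, put
\[
p(r)=r^{-1/8}+\Big(1-\frac\varepsilon2\Big)\frac{8r}{\log N}<1.
\]

\begin{lemma}\label{lem-step}
The set of $r$-good times $t$ with $\sigma(t-r^4,t)\ge e^{-8r}$ has density at most $p(r)+r^{-1/8}$.
\end{lemma}

\begin{proof}
Write $p=p(r)$ and $g=g(r)$. Let $\mathcal G$ be the set of $r$-good times, and $\mathcal A_w$ the set of times that are $r$-free for $w$.

\smallskip\noindent\emph{Step 1: discarding atypical times.}
Call $t>0$ \emph{thin} if $|\mathcal G\cap(a,t]|<p(t-a)$ for some $a<t$. Negative times are good, so we may take $a\ge0$ here. By \eqref{eq-sun}, the times that are both good and thin have density at most $p$.

Let $\mathcal E_w$ be the set of calm times at which the head of $w$ has already been its head for more than $8(1+10\delta)r$ units of calm time. Call $t$ \emph{exceptional for $w$} if $|\mathcal E_w\cap(a,t]|>\delta p(t-a)$ for some $a<t$. Apply \eqref{eq-sun}, and sum Lemma~\ref{lem-head} over the packets arriving by time $T$. Since $\varrho\le1$, this gives
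\begin{equation}\label{eq-exc}
\frac1{NT}\sum_w\int_0^T\pr\{t\text{ is exceptional for }w\}\,dt\le\frac{2}{\delta^3p}\,e^{-(8+\delta^3)r}.
\end{equation}

\smallskip\noindent\emph{Step 2: three deviation bounds.}
Fix $w$, $t$ and an integer $n\ge r^3$, and put $a=t-nr$. Let $O$ be the number of exogenous arrivals at $w$ in $(a,t]$. For $1\le i\le n$, let $m_i$ be the least element of $\{a+1,\dots,a+\lceil nr\rceil\}$ such that
\[
m_i\ge a+ir\quad\text{and}\quad\sigma(a+ir,m_i)\le2g,
\]
with $m_i=\infty$ if there is none. Let $Y$ count the packets that, for some $i$ with $m_i<\infty$, are transmitted to $w$ during $(a+(i-1)r,a+ir]$ and are rare at time $m_i$. We claim that each of the inequalities
\begin{align}
|\mathcal A_w\cap(a,t]|&\ge(1-2\delta)|\mathcal G\cap(a,t]|-\delta pnr,\label{eq-e1}\\
O&\le(1-25\delta)pn/8,\label{eq-e2}\\
Y&\le\delta pn/8\label{eq-e3}
\end{align}
fails with probability at most $\exp(-c_1p^2n)$, where $c_1>0$ depends only on $\varepsilon$.

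For \eqref{eq-e1}, let $\Delta(s)=(1-2\delta)\ind\{s\in\mathcal G\}-\ind\{s\in\mathcal A_w\}\in[-1,1]$. By Lemma~\ref{lem-free}, $\E[\Delta(s)\mid\mathcal F_{s-2r}]\le e^{-2r}$. Let $\Sigma$ be the sum of $\Delta$ over the points in $(a,t]$ of an arithmetic progression with step $2r$. It has at most $n$ terms, so Hoeffding's lemma gives $\E e^{\eta\Sigma}\le\exp(n\eta e^{-2r}+n\eta^2/2)$ for $\eta>0$. The average of $\Sigma$ over the shifts of the progression is $(2r)^{-1}\int_a^t\Delta$, and by Jensen's inequality it obeys the same bound. Taking $\eta=\delta p/4\ge e^{-2r}$, we see that \eqref{eq-e1} fails with probability at most $\exp(-\delta^2p^2n/32)$.

For \eqref{eq-e2}, the variable $O$ is Poisson, with mean at most $(1-\varepsilon)nr/\log N\le(1-50\delta)pn/8$. The claim follows from the Chernoff bound.

For \eqref{eq-e3}, the sequence $(m_i)$ is nondecreasing, so it has at most $\binom{\lceil nr\rceil+n}{n}\le(e(r+2))^n$ possible values. For each fixed value, apply Lemma~\ref{lem-inflow}, with $I$ the union of the intervals $(a+(i-1)r,a+ir]$ having $m_i<\infty$, with $m=m_i$ on the $i$th interval, and with $e^\theta=1/(rg)$. On the event that the sequence takes this value, $(e^\theta-1)\int_I\sigma(s,m(s))\,ds\le2n$. Also $\theta p\ge(r^{1/4}-\log r)r^{-1/8}\ge r^{1/8}/2$. By the union bound, \eqref{eq-e3} fails with probability at most
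\[
\exp\big(n[3+\log(r+2)-\delta r^{1/8}/16]\big)\le e^{-n}.
\]

This proves the claim. As $p^2\ge r^{-1/4}$, all three inequalities hold for every $n\ge r^3$ outside an event of probability at most $e^{-9r}$.

\smallskip\noindent\emph{Step 3: no long busy period.}
Suppose that they do all hold, and that $t$ is neither thin nor exceptional for $w$. We show that $w\notin R(t-r^4,t)$.

Assume the contrary. Let $t_0$ be the left endpoint of the longest interval ending at $t$ throughout which $w$ holds some rare packet. Then $t_0\le t-r^4$. Take the least integer $n$ with $a=t-nr<t_0$, so that $n\ge r^3$ and $t_0-a\le r$. Every head of $w$ during $(t_0,t]$ reached $w$ in $(a,t]$, since it has been rare ever since it did so.

Consider a free time $t'\in(t_0,t]$, and let $x$ be the head of $w$ at $t'$. If the source of $x$ is $w$, then $x$ is counted in $O$. Otherwise $x$ was transmitted to $w$ at a time $s\le t'-2r$, lying in some interval $(a+(i-1)r,a+ir]$. Then $a+ir\le t'-r$, so $\sigma(a+ir,t')\le2g$, and hence $m_i<t'+1$. Either $m_i\le t'$, in which case $x$ is counted in $Y$, or $t'\in(m_i-1,m_i)$.

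Times of the last kind have total measure at most $n$. Outside $\mathcal E_w$, each packet is the head of $w$ for at most $8(1+10\delta)r$ units of calm time. Therefore
\[
|\mathcal A_w\cap(a,t]|\le r+n+|\mathcal E_w\cap(a,t]|+8(1+10\delta)r(O+Y)\le r+n+(1-13\delta)pnr.
\]
Since $t$ is not thin, \eqref{eq-e1} shows that the left-hand side is at least $(1-3\delta)pnr$. Thus $10\delta pnr\le r+n\le2n$. This is impossible, because $pr\ge r_*^{7/8}$.

\smallskip\noindent\emph{Step 4: conclusion.}
Average over $w$ and $t$, and use \eqref{eq-exc}:
\[
\frac1T\int_0^T\E\big[\sigma(t-r^4,t)\,\ind\{t\text{ is not thin}\}\big]\,dt
\le e^{-9r}+\frac2{\delta^3p}e^{-(8+\delta^3)r}\le r^{-1/8}e^{-8r}.
\]
By Markov's inequality, the times that are not thin and have $\sigma(t-r^4,t)\ge e^{-8r}$ have density at most $r^{-1/8}$. Together with Step 1, this proves the lemma.
\end{proof}

\subsection{Completion of the Proof}

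Take $\kappa(\varepsilon)=\delta e^{-8r_*}/4$. If $N<e^{8r_*}$, then $\Lambda<1$ and Theorem~\ref{thm-harm}(i) applies. So assume $N\ge e^{8r_*}$.

Choose $J\ge0$ and numbers $r_0,\dots,r_{J+1}$ with
\[
r_0\in[r_*,r_*^4),\qquad r_{j+1}=r_j^4,\qquad r_J=\tfrac18\log N.
\]
For $r_*$ large, $\sum_jr_j^4g(r_j)\le\delta$ and $3\sum_jr_j^{-1/8}\le\delta$. Define
\[
\mathcal T_0=\{t:d(t)\le g(r_0)\},\qquad
\mathcal T_{j+1}=\{t\in\mathcal T_j:\sigma(t-r_{j+1},t)<e^{-8r_j}\},\quad0\le j\le J.
\]
Let $j\le J$ and $t\in\mathcal T_j$. Then $\sigma(t,t)\le d(t)\le g(r_0)\le\delta$. Since $e^{-8r_i}\le g(r_{i+1})$, we also have $\sigma(t-r_i,t)\le g(r_i)$ for all $i\le j$. By monotonicity of $\sigma$,
\[
\int_{t-2r_j}^t\sigma(s,t)\,ds\le\sum_{i\le j}r_{i+1}g(r_i)\le\delta.
\]
So $t$ is $r_j$-good, and Lemma~\ref{lem-step} bounds the density of $\mathcal T_j\setminus\mathcal T_{j+1}$. By Lemma~\ref{lem-d}, the complement of $\mathcal T_0$ has density at most $4\varrho e^{r_*}\le\delta$. Using $r_j/r_J\le r_j^{-3}$ for $j<J$, we find that the complement of $\mathcal T_{J+1}$ has density at most
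\begin{equation}\label{eq-total}
\delta+\sum_{j=0}^J\Big(2r_j^{-1/8}+\Big(1-\frac\varepsilon2\Big)\frac{r_j}{r_J}\Big)\le1-\frac\varepsilon2+2\delta.
\end{equation}
For $t\in\mathcal T_{J+1}$ we have $\sigma(t-r_{J+1},t)<1/N$, so $R(t-r_{J+1},t)$ is empty. Hence the number of rare packets present at $t$ is at most the number $A(t)$ of arrivals in $(t-r_{J+1},t]$.

It remains to control the common packets that have not departed. Call $t$ \emph{crowded} if, for some $0\le a<t$, more than $(t-a)/4$ packets become common during $(a,t]$. By \eqref{eq-sun}, crowded times have density at most $4\varrho\le\delta$.

Whenever node $v$ lacks a common packet, more than $N/2$ of its incoming links have a useful packet. At each time choose predictably $\lceil N/2\rceil$ incoming links of $v$, taking only links with a useful packet when $v$ lacks a common one. The epochs of the chosen links form a Poisson process $\Pi_v$ of rate at least $1/2$.

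Let $t\in\mathcal T_{J+1}$ not be crowded. Let $Q_v(t)$ be the number of packets present at $t$ that $v$ lacks, and let $s$ be the supremum of the times up to $t$ at which $v$ holds all common packets. Node $v$ receives at least $\Pi_v(s,t]$ packets during $(s,t]$. Each of these, and each packet counted in $Q_v(t)$, either became common in $[s,t]$ or is rare at $t$. Therefore
\[
Q_v(t)\le A(t)+\sup_{0\le s\le t}\big((t-s)/4-\Pi_v(s,t]\big).
\]
The right-hand side is tight, uniformly in $t$. So there is $M$ such that, for every $t$, its sum over $v$ exceeds $M$ with probability at most $\delta$.

Since $\|X(t)\|\le\sum_vQ_v(t)$, it follows from \eqref{eq-total} that the set $\{t:\|X(t)\|>M\}$ has density at most $1-\varepsilon/2+4\delta<1$. An irreducible chain that is not positive recurrent spends a vanishing fraction of time in every finite set. Hence $X$ is positive recurrent, and Theorem~\ref{thm-main} is proved. \qed

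\section{Conclusions}\label{sec-concl}

In a complete homogeneous network, Oldest-Useful is limited, up to a universal factor, by only two constraints: the total rate must be below $N$, and each individual rate must be below $N/\log N$. If the capacities are only known to be at least $1$, the rates that are guaranteed to be stable are described, up to the boundary, by the harmonic mean condition \eqref{eq-harm}.

We have not found the exact stability region of the homogeneous network for general rates when $N\ge4$. Nor do we know whether every total rate $\Lambda\le(1-\varepsilon)N$ is stable for large $N$ when $\lmax=o(N/\log N)$. The proof of Theorem~\ref{thm-main} needs nearly all nodes to hold the same packets most of the time, and it does not extend to loads close to $1$.

\end{document}
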